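# Soft Conditioning Sets Are Random Conditioning Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide whether two variables are adjacent in a causal graph, the Differentiable Adjacency Test (DAT) replaces a search over conditioning sets with a search over noise levels. The noised variables are meant to act as a "soft" subset. Here we ask whether a soft subset is in fact a random subset. For Gaussian data we show that the conditional covariance matrix given noised variables is always a convex combination of the conditional covariance matrices given exact subsets if and only if the noise is log-concave. This extends a classical identity for Gaussian noise and sharpens the Brascamp–Lieb covariance bound for product perturbations. We use it to prove that, on well-conditioned Gaussian data, DAT with Laplace noise separates strongly adjacent pairs from non-adjacent pairs by a margin independent of the number of variables. Each hypothesis is needed. The representation also shows that the covariance of any polytope decomposes along its circuits, and that the variance metric of any random surface with convex potentials embeds isometrically in $\ell_1$.

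## 1 Introduction

Testing-based causal discovery removes the edge between $X$ and $Y$ when some subset of the other variables $Z_1,\dots,Z_M$ makes them conditionally independent. To avoid trying all $2^M$ subsets, Amin & Wilson (2024) mix each $Z_m$ with independent noise and optimize the noise levels by gradient descent. They prove that if the noise has thick enough tails, some noise levels separate $X$ from $Y$ exactly when some subset does.

Unfortunately, this result concerns only exact independence, while DAT removes an edge whenever its objective falls below a threshold. Noising many variables at once might nearly cancel a dependence that every subset leaves intact. To rule this out we need to know what conditioning on noised variables can do that conditioning on subsets cannot.

Here we answer this question for Gaussian data. If the noise is log-concave, every observation of the noised variables has the same effect on covariances as revealing a random subset of the exact variables. No other noise has this property (Section 4). We then show that on well-conditioned data, if no partial covariance is small, the sign of each is certified by a bounded number of variables. Together these facts give a lower bound on the DAT objective that holds for all $M$ and all noise levels (Section 5).

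The bound covers Laplace and logistic noise, which the thick-tail assumption excludes. It fails for a mixture of two Laplace densities, so the tails alone do not decide whether DAT has a margin.

## 2 Related work

Amin & Wilson (2024, Thm. 4.3) prove exactness for general data, with no quantitative bound. They also show that Gaussian noise is not exact. We borrow their idea that a very large noisy observation reveals almost nothing. Leiner et al. (2023) instead optimize directly over Bernoulli random conditioning sets. Our representation connects the two relaxations. Work on measurement error in causal discovery has focused on the independences that noise destroys (Zhang et al., 2017; Blom et al., 2018).

The Gaussian-noise case of our representation is classical. Leamer & Chamberlain (1976) wrote the posterior mean under an independent normal prior as a weighted average of all subset regressions. Leonelli (2026, Prop. 3) gives the underlying expansion of minors. The covariance identity does not pass to Gaussian scale mixtures by averaging, and it is false for Student noise.

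For log-concave perturbations of a Gaussian, Brascamp & Lieb (1976) showed that the covariance decreases in the semidefinite order. Individual entries are usually studied through random walk or operator representations (Brydges et al., 1982; Helffer & Sjöstrand, 1994; Menz, 2014). For product perturbations we determine the closed convex hull of all attainable covariances, for any sign pattern of the interactions. To our knowledge this is new.

Our proofs use three existing ideas. The first is Royen's (2014) reading of $\det^{-3/2}$ as a Laplace transform, from his proof of the Gaussian correlation inequality (see Latała & Matlak, 2017). The second is a doubling argument of Brascamp and Lieb, reproduced by Cordero-Erausquin & Eskenazis (2025). The third is Nisan's (1991) bound on certificates of Boolean functions.

## 3 Background

Let $V=(X,Y,Z_1,\dots,Z_M)$ be a centred Gaussian vector, non-singular unless stated otherwise. For $S\subseteq\{1,\dots,M\}$ write
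$$C_S=\operatorname{Cov}(V\mid Z_S),\qquad c(S)=\operatorname{Cov}(X,Y\mid Z_S).$$
These are not random, and $S$ is a separating set exactly when $c(S)=0$.

DAT draws iid noise $N_1,\dots,N_M$ with density $f$, independent of $V$. For $\psi\in[0,1]^M$ it observes $\psi_mZ_m+(1-\psi_m)N_m$. Equivalently, it observes
$$W_m=Z_m+t_mN_m,\qquad t_m=(1-\psi_m)/\psi_m,$$
with $W_m$ omitted if $\psi_m=0$. If $X\perp\!\!\!\perp Y\mid W$, then $W$ is a separating representation. DAT searches for one by minimizing the variance explained,
$$L(\psi)=E\operatorname{Var}\big(E[X\mid Y,W]\,\big|\,W\big)\ \ge\ E\left[\frac{\operatorname{Cov}(X,Y\mid W)^2}{\operatorname{Var}(Y\mid W)}\right].\tag{1}$$
The inequality is Cauchy–Schwarz. DAT may add non-negative terms for higher moments of $X$, which preserve our lower bounds.

We study two problems.

**Problem 3.1. (Random subset)** For which $f$ does $\operatorname{Cov}(V\mid W)$ always lie in the convex hull of the matrices $C_S$?

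**Problem 3.2. (Margin)** If $|c(S)|\ge\delta$ for every $S$, is $\inf_\psi L(\psi)$ bounded below independently of $M$?

The hypothesis of Problem 3.2 is a covariance form of strong faithfulness for one edge (Uhler et al., 2013).

## 4 Log-concave noise selects a random subset

In Section 4.1 we state the representation for general likelihoods. In Section 4.2 we use it to solve Problem 3.1. In Section 4.3 we apply it outside causal discovery.

### 4.1 The representation

**Theorem 4.1. (Random subset representation)** (Proof in Appendix A.1) *Let $V$ be any centred Gaussian vector, possibly singular. Let $Z_1,\dots,Z_M$ be linear functions of $V$ with positive variances. Let $\ell_1,\dots,\ell_M:\mathbb R\to[0,\infty)$ be log-concave with $E\prod_m\ell_m(Z_m)>0$. Let $\mu$ be the law of $V$ reweighted by $\prod_m\ell_m(Z_m)$. Then there is a probability distribution $\pi$ on subsets of $\{1,\dots,M\}$ such that*
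$$\operatorname{Cov}_\mu(V)=\sum_S\pi_S\operatorname{Cov}(V\mid Z_S).$$

The $\ell_m$ need not be symmetric, smooth or positive. For example, $\mu$ may be a Gaussian truncated to any box.

Each $C_S$ is itself a limit of such covariances: take $\ell_m(z)=e^{-qz^2}$ on $S$ and $\ell_m=1$ elsewhere, and let $q\to\infty$. Thus for every convex function $\varphi$ on matrices,
$$\sup_\mu\varphi(\operatorname{Cov}_\mu V)=\max_S\varphi(C_S).$$
The choice $\varphi(C)=v^\top Cv$ recovers the Brascamp–Lieb bound $\operatorname{Cov}_\mu V\preceq C_\emptyset$. The choices $\varphi(C)=\pm C_{ij}$ give the best possible upper and lower bounds on each entry.

### 4.2 Which noise has a representation

Conditioning on $W=w$ reweights the data by $\prod_m f((w_m-Z_m)/t_m)$, so Theorem 4.1 applies to DAT.

**Theorem 4.2. (Characterization)** (Proof in Appendix A.2) *The matrix $\operatorname{Cov}(V\mid W)$ lies almost surely in the convex hull of the $C_S$, for all Gaussian data and all $\psi$, if and only if the noise is log-concave.*

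*If $f$ is log-concave and symmetric and $\psi\in(0,1)^M$, then $E[V\mid W=w]$ is also a convex combination of the subset regressions $E[V\mid Z_S=w_S]$.*

In particular, log-concave noise cannot reverse a sign on which all subsets agree. If $c(S)\ge\delta>0$ for all $S$, then $\operatorname{Cov}(X,Y\mid W)\ge\delta$, and Eqn. 1 gives
$$L(\psi)\ge\delta^2/\operatorname{Var}(Y)\quad\text{for all }\psi.\tag{2}$$
The assumption of Amin & Wilson requires $(\log f)'\to0$ in the tails. No log-concave density satisfies it, so none of their noise distributions has the representation.

### 4.3 Polytopes and random surfaces

Letting the Gaussian become flat gives a purely geometric statement. Let $a_1,\dots,a_M$ be non-zero vectors spanning $\mathbb R^n$. Call a non-zero vector a *circuit* if it is orthogonal to $n-1$ linearly independent vectors among the $a_m$.

**Corollary 4.3. (Circuit decomposition)** (Proof in Appendix A.3) *If a probability density on $\mathbb R^n$ has the form $\prod_m\ell_m(a_m^\top x)$ with log-concave $\ell_m$, then its covariance is a non-negative combination of the matrices $uu^\top$ over circuits $u$.*

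This includes the uniform distribution on every full-dimensional polytope $\{x:a_m^\top x\le b_m\text{ for all }m\}$.

It also includes every random surface with density proportional to $\exp(-\sum_{ij}U_{ij}(x_i-x_j))$ on a finite connected graph, with convex $U_{ij}$ and one vertex pinned at zero. There $n-1$ independent edges form a spanning forest with two trees, so circuits are multiples of indicators of vertex sets. Hence there are weights $\lambda_A\ge0$ with
$$\operatorname{Var}(x_i-x_j)=\sum_A\lambda_A\,|\mathbf 1_A(i)-\mathbf 1_A(j)|\qquad\text{for all vertices }i,j.$$
The variance metric therefore embeds isometrically in $\ell_1$. For quadratic potentials this is a consequence of Kirchhoff's formula for effective resistance.

## 5 DAT can have a dimension-free margin

Eqn. 2 settles Problem 3.2 for log-concave noise when all $c(S)$ share a sign. When the signs differ, a mixture of them can cancel. We now show that suitable noise prevents this on an event whose probability is bounded below independently of $M$.

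### 5.1 The margin

**Assumption 5.1. (Log-concave with a flat tail)** The density $f$ is positive and log-concave. Its score $\lambda=-(\log f)'$, taken as a right derivative, satisfies $E\lambda(N)^2<\infty$. For every $\epsilon>0$, $\lambda$ is $\epsilon$-Lipschitz on some half-line $[x_0,\infty)$.

Laplace and logistic noise satisfy this assumption, as does $f\propto e^{-|x|^\alpha}$ for $1\le\alpha<2$.

**Theorem 5.2. (Dimension-free margin)** (Proof in Appendix A.4) *Assume Assumption 5.1. Suppose the eigenvalues of $\operatorname{Cov}(V)$ lie in $[1/\kappa,\kappa]$ and $|c(S)|\ge\delta>0$ for all $S$. Then*
$$L(\psi)\ge\gamma(f,\kappa,\delta)>0\qquad\text{for all }\psi\in[0,1]^M,$$
*where $\gamma$ does not depend on $M$. For Laplace noise one may take $\gamma=\exp(-400\kappa^{21}/\delta^7)$.*

A separating set gives $L=0$ at a vertex of the cube, so one threshold distinguishes the two cases in every dimension. Moreover, any non-singular Gaussian with no separating set satisfies the hypotheses for some $\kappa$ and $\delta$. Thus these noise distributions make the relaxation exact for Gaussian data.

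The proof rounds $\psi$ to a subset $S^*$ and finds a set $J$ of bounded size that certifies the sign of $c(S^*)$. Lightly noised variables in $J$ belong to the random subset with high probability. The other variables in $J$ are very likely excluded from it when their observations are large. Theorem 4.1 handles all remaining variables at once, since their membership cannot change the sign.

### 5.2 Each hypothesis is needed

The following examples are proved in Appendix A.5.

**Example 5.3. (Log-concavity is needed)** There are constants $\kappa,\delta>0$, a noise density that is a symmetric mixture of two Laplace densities, and a sequence of Gaussian models with the following properties. All eigenvalues lie in $[1/\kappa,\kappa]$ and $c(S)\le-\delta$ for every $S$, yet $\inf_\psi L(\psi)\to0$.

In this example the noise cancels a dependence on whose sign all $2^M$ subsets agree.

**Example 5.4. (Bounded eigenvalues are needed)** For every noise density with finite variance, there is a sequence of Gaussian models with $\operatorname{Var}X=1$, $\operatorname{Var}Y=2$ and $|c(S)|\ge1/11$ for every $S$, such that $\inf_\psi L(\psi)\to0$.

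This includes the noise used in the experiments of Amin & Wilson.

**Example 5.5. (Non-Gaussianity cannot replace the tail condition)** There is a smooth, symmetric, log-concave, non-Gaussian noise density for which some Gaussian model with $M=2$ has a separating representation but no separating set.

## 6 Conclusion

We have shown that for Gaussian data a soft conditioning set acts on covariances as a random conditioning set exactly when the noise is log-concave. With a flat tail and well-conditioned data, this gives DAT a margin in every dimension.

Our results concern the population objective and do not address its optimization. The constant in Theorem 5.2 is far too small to serve as a practical threshold, and we do not know whether it can be made polynomial in $\delta$, as in Eqn. 2. We also do not know whether unimodal thick-tailed noise has a dimension-free margin on well-conditioned data. Theorem 4.2 shows that our proof does not apply to such noise, but the noise in Example 5.3 is bimodal.

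## A Theory

Throughout, $\Sigma=\operatorname{Cov}(Z)$, $\Sigma_S=\operatorname{Cov}(Z_S)$ and $\det\Sigma_\emptyset=1$. When $\Sigma$ is invertible, $K=\Sigma^{-1}$.

### A.1 Proof of Theorem 4.1

Let $\mathcal K$ be the cone of non-negative combinations of the pairs $(1,C_S)$. It is finitely generated, hence closed. For a function $h$ on $\mathbb R^M$ define
$$\mathcal M(h)=E\big[(1,VV^\top)\,h(Z)\big].$$

**Step 1: Gaussian weights.** Let $h(z)=\exp(-\sum_m q_mz_m^2/2)$ with $q_m>0$. Put $Q=\operatorname{diag}(q)$, $q^S=\prod_{m\in S}q_m$ and
$$\Delta=\det(I+Q\Sigma)=\sum_Sq^S\det\Sigma_S.$$
Then $Eh(Z)=\Delta^{-1/2}$. The reweighted law is the centred Gaussian law of $V$ given $Z+Q^{-1/2}\xi=0$, where $\xi$ is an independent standard Gaussian vector.

Let $U$ be a linear function of $V$. We compute the covariance determinant of $(Z+Q^{-1/2}\xi,\,U)$ in two ways, by a Schur complement and by expanding in the diagonal entries $1/q_m$:
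$$\det(\Sigma+Q^{-1})\operatorname{Var}(U\mid Z+Q^{-1/2}\xi)=\sum_S\Big(\prod_{m\notin S}q_m^{-1}\Big)\det\Sigma_S\operatorname{Var}(U\mid Z_S).$$
Multiplying by $\det Q$ and letting $U$ vary gives
$$\mathcal M(h)=\Delta^{-3/2}\sum_Sq^S\det\Sigma_S\,(1,C_S).\tag{3}$$
By continuity this holds for all $q_m\ge0$.

**Step 2: Even unimodal weights.** Following Royen, take three independent copies $Z^{(1)},Z^{(2)},Z^{(3)}$ of $Z$ and set $R_m=\frac12\sum_{i=1}^3(Z^{(i)}_m)^2$. Then $E\exp(-\sum_mq_mR_m)=\Delta^{-3/2}$. So for $G_m(x)=e^{-q_mx}$, Eqn. 3 reads
$$\mathcal M\Big(\prod_mG_m(z_m^2/2)\Big)=\sum_S\det\Sigma_S\;E\Big[\prod_{m\in S}\big(-G_m'(R_m)\big)\prod_{m\notin S}G_m(R_m)\Big]\,(1,C_S).\tag{4}$$
Both sides are linear in each $G_m$, so Eqn. 4 holds whenever every $G_m$ is a polynomial in $e^{-x}$. If the $G_m$ are also non-negative and non-increasing on $[0,\infty)$, the right side lies in $\mathcal K$.

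Now let $G:[0,\infty)\to[0,\infty)$ be any non-increasing function. Then $y\mapsto G(-\log y)$ extends to a bounded non-decreasing function on $[0,1]$. Its Bernstein polynomials are non-negative, non-decreasing and bounded by $G(0)$. They converge to it at every continuity point, hence outside a countable set.

Each $Z_m$ has no atoms. Dominated convergence and closedness of $\mathcal K$ therefore give
$$\mathcal M\Big(\prod_mg_m(z_m)\Big)\in\mathcal K\tag{5}$$
whenever each $g_m:\mathbb R\to[0,\infty)$ is even and non-increasing on $[0,\infty)$.

**Step 3: Doubling.** Let $V'$ be an independent copy of $V$. Then $A=(V+V')/\sqrt2$ and $D=(V-V')/\sqrt2$ are again independent copies of $V$. Write $A_m=(Z_m+Z_m')/\sqrt2$ and $D_m=(Z_m-Z_m')/\sqrt2$. We have
$$\ell_m(Z_m)\ell_m(Z'_m)=g_{m,A}(D_m),\qquad g_{m,A}(d)=\ell_m\Big(\frac{A_m+d}{\sqrt2}\Big)\ell_m\Big(\frac{A_m-d}{\sqrt2}\Big).$$
The function $g_{m,A}$ is even and log-concave, so it is non-increasing on $[0,\infty)$.

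Under $\mu\otimes\mu$, the mean of $DD^\top$ is $\operatorname{Cov}_\mu(V)$. Log-concave functions grow at most exponentially, so Fubini's theorem applies and gives
$$\Big(E\prod_m\ell_m(Z_m)\Big)^2\,\big(1,\operatorname{Cov}_\mu V\big)=E_A\Big[\mathcal M\Big(\prod_mg_{m,A}\Big)\Big].$$
By Eqn. 5 the right side is an average of elements of $\mathcal K$. Thus $(1,\operatorname{Cov}_\mu V)=\sum_S\pi_S(1,C_S)$ with $\pi_S\ge0$. The first coordinate shows that $\sum_S\pi_S=1$. ∎

### A.2 Proof of Theorem 4.2

We may assume $\psi\in(0,1)^M$. Indeed, we can drop the variables with $\psi_m=0$ and regress those with $\psi_m=1$ out of all the others. The residuals are Gaussian and independent of the regressors. Sufficiency is then Theorem 4.1 with $\ell_m(z)=f((w_m-z)/t_m)$.

For necessity take $M=1$ and $Z$ standard Gaussian. The density $F_t$ of $Z+tN$ is smooth and positive. Differentiating under the integral gives
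$$\operatorname{Var}(Z\mid W=w)=1+(\log F_t)''(w).$$
The representation forces the left side to be at most $1$. So $Z+tN$, and hence $N+Z/t$, is log-concave for every $t>0$. Weak limits of log-concave laws are log-concave, and letting $t\to\infty$ shows that $N$ is log-concave.

For the means, let $H_S$ be the matrix with $H_Sz=E[Z\mid Z_S=z_S]$. Then $H_S=I-\operatorname{Cov}(Z\mid Z_S)K$. Given $W=w$, the vector $w-Z$ has density proportional to
$$\exp\big(w^\top Kx-x^\top Kx/2\big)\prod_mf(x_m/t_m).$$
So the Jacobian of $w\mapsto E[Z\mid W=w]$ is $I-\operatorname{Cov}(Z\mid W=w)K$, which lies in the convex hull of the $H_S$. By symmetry $E[Z\mid W=0]=0$. Integrating along the segment from $0$ to $w$ places $E[Z\mid W=w]$ in the convex hull of the $H_Sw$. The claim follows because $E[V\mid Z]$ is linear in $Z$. ∎

### A.3 Proof of Corollary 4.3

Let $\mathcal C$ be the cone generated by the $uu^\top$. There are finitely many circuits up to scale, so $\mathcal C$ is closed. Let $V$ be Gaussian with precision $\epsilon\sum_ma_ma_m^\top$, and put $Z_m=a_m^\top V$.

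Fix $S$. Let $F$ be the subspace orthogonal to $\{a_m\}_{m\in S}$, and let $r=\dim F$. If $r=0$ then $C_S=0$. Otherwise $C_S$ is the inverse on $F$ of $\epsilon\sum_mb_mb_m^\top$, where $b_m$ is the projection of $a_m$ onto $F$.

By Cauchy–Binet, the adjugate of $\sum_mb_mb_m^\top$ on $F$ is $\sum_{|I|=r-1}u_Iu_I^\top$. Here $u_I$ is the generalized cross product of $\{b_m\}_{m\in I}$ in $F$. If $u_I\ne0$, the vectors $\{a_m\}_{m\in S\cup I}$ span its orthogonal complement, so $u_I$ is a circuit. Hence $C_S\in\mathcal C$.

By Theorem 4.1, the density proportional to $e^{-\epsilon\sum_m(a_m^\top x)^2/2}\prod_m\ell_m(a_m^\top x)$ has covariance in $\mathcal C$. Log-concave densities have finite second moments, so we may let $\epsilon\to0$ by dominated convergence. ∎

### A.4 Proof of Theorem 5.2

The reduction to $\psi\in(0,1)^M$ in Appendix A.2 preserves $L$ and the hypotheses, since principal submatrices and Schur complements keep the eigenvalue bounds. Note that $\kappa\ge1$ and $\delta\le|c(S)|\le\kappa$. Set $k=\lceil\kappa^6/\delta^2\rceil$.

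**Lemma A.1. (Small certificates)** *For every $S$ there is a set $J$ with $|J|\le k$ such that $c(S')$ has the sign of $c(S)$ whenever $S'\cap J=S\cap J$.*

*Proof.* Let $U=X\pm Y$ and $v(T)=\operatorname{Var}(U\mid Z_T)$. Write $U=\beta^\top Z_S+r$ with $r$ independent of $Z_S$, and put $\zeta=\operatorname{Cov}(Z,r)$. The eigenvalue bounds give
$$|\beta|^2\le\kappa\operatorname{Var}(\beta^\top Z_S),\qquad|\zeta|^2\le\kappa\operatorname{Var}(r).$$
For any set $B$,
$$v(S)-v(S\cup B)=\zeta_{B\setminus S}^\top\operatorname{Cov}(Z_{B\setminus S}\mid Z_S)^{-1}\zeta_{B\setminus S}\le\kappa|\zeta_{B\setminus S}|^2,$$
$$v(S\setminus B)-v(S)\le\operatorname{Var}(\beta_{B\cap S}^\top Z_{B\cap S})\le\kappa|\beta_{B\cap S}|^2.$$
Both $v(S)$ and $v(S\triangle B)$ lie between $v(S\cup B)$ and $v(S\setminus B)$. So for disjoint sets $B_j$ we have $\sum_j|v(S\triangle B_j)-v(S)|\le\kappa^2\operatorname{Var}U$. Since $4c$ is the difference of the functions $v$ for $X+Y$ and $X-Y$,
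$$\sum_j|c(S\triangle B_j)-c(S)|\le\tfrac12\kappa^2(\operatorname{Var}X+\operatorname{Var}Y)\le\kappa^3.$$

Say that $B$ *flips* $S$ if $c(S\triangle B)$ and $c(S)$ have opposite signs. A flip changes $c$ by at least $2\delta$. So no set is flipped by more than $s=\kappa^3/(2\delta)$ disjoint sets.

The rest is Nisan's argument. If $B$ is a minimal set that flips $S$, then every singleton in $B$ flips $S\triangle B$, so $|B|\le s$. Let $J$ be the union of a maximal disjoint family of minimal sets that flip $S$. Then $|J|\le s^2\le k$. If $S'$ agreed with $S$ on $J$ and had the opposite sign, $S\triangle S'$ would contain a minimal flipping set disjoint from $J$. This contradicts maximality. ∎

**Lemma A.2. (Inclusion probabilities)** *If $\pi$ represents $\operatorname{Cov}(V\mid W)$, then*
$$\pi(m\notin S)\le\kappa t_m^2\operatorname{Var}(N_m\mid W),\qquad\pi(m\in S)=\operatorname{Cov}(\lambda(N_m),N_m\mid W).$$

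*Proof.* The first claim holds because $\operatorname{Var}(Z_m\mid W)=t_m^2\operatorname{Var}(N_m\mid W)$, while $\operatorname{Var}(Z_m\mid Z_S)\ge1/\kappa$ for $m\notin S$.

For the second, $\operatorname{Cov}(Z\mid Z_S)$ is the inverse of the $S^c\times S^c$ block of $K$, padded with zeros. Hence $(K\operatorname{Cov}(Z\mid Z_S))_{mm}=\mathbf 1(m\notin S)$, and so
$$\operatorname{Cov}((KZ)_m,Z_m\mid W)=\pi(m\notin S).$$
The derivative in $z_m$ of the negative log posterior density is $(KZ)_m-\lambda(N_m)/t_m$. Integration by parts shows that its conditional covariance with $Z_m$ is $1$. Substituting $Z_m=W_m-t_mN_m$ in the second term gives the claim. ∎

**Proof of the theorem.** Let $\sigma^2=\operatorname{Var}N$ and define
$$\eta=\frac{\delta}{4\kappa k},\qquad\tau^2=\frac{\eta}{\kappa\sigma^2},\qquad S^*=\{m:t_m\le\tau\}.$$
Replacing $Y$ by $-Y$ if needed, assume $c(S^*)\ge\delta$. Take $J$ from Lemma A.1 for $S^*$, and put $J_1=J\cap S^*$ and $J_0=J\setminus S^*$. Define
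$$e_m=\kappa t_m^2\operatorname{Var}(N_m\mid W)\quad(m\in J_1),\qquad e_m=\operatorname{Cov}(\lambda(N_m),N_m\mid W)\quad(m\in J_0).$$
By Lemma A.2, the random subset disagrees with $S^*$ on $J$ with probability at most $\sum_{m\in J}e_m$. Theorem 4.1 therefore gives
$$\operatorname{Cov}(X,Y\mid W)\ge\delta-2\kappa\sum_{m\in J}e_m.\tag{6}$$

For $b>0$ consider the event $\mathcal E=\{W_m\ge t_mb\text{ for all }m\in J_0\}$. By Markov's inequality, $|Z_{J_0}|^2\le2k\kappa$ with probability at least $1/2$. Since $t_m>\tau$ on $J_0$,
$$P(\mathcal E)\ge p(b):=\tfrac12P\big(N\ge b+\sqrt{2k\kappa}/\tau\big)^k.$$
Assumption 5.1 gives $\lambda(x)=o(x)$ as $x\to\infty$. So $\log f(x)=o(x^2)$ and $\log p(b)=o(b^2)$. We now choose $b$ so that $E[e_m\mid\mathcal E]\le\eta$ for every $m\in J$.

If $m\in J_1$, then $N_m$ is independent of $\mathcal E$. Hence
$$E[e_m\mid\mathcal E]\le\kappa\tau^2E[(N_m-EN_m)^2\mid\mathcal E]=\eta.$$

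If $m\in J_0$, Theorem 4.1 gives $\operatorname{Var}(Z_m\mid W)\le\kappa$, so $\operatorname{Var}(N_m\mid W)\le\kappa/\tau^2$. Choose $x_0$ such that $\lambda$ is $\eta\tau^2/(2\kappa)$-Lipschitz on $[x_0,\infty)$. Split $\lambda=\lambda_1+\lambda_2$ with $\lambda_2(x)=\lambda(\max(x,x_0))$. The Lipschitz part $\lambda_2$ contributes at most $\eta/2$ to $e_m$.

The part $\lambda_1$ is square-integrable and vanishes on $[x_0,\infty)$. If $b>x_0$, then on $\mathcal E\cap\{N_m<x_0\}$ we have $Z_m\ge\tau(b-x_0)$. Cauchy–Schwarz, the independence of $Z_m$ and $N_m$, and the Gaussian tail bound give
$$E[e_m\mid\mathcal E]\le\frac\eta2+\left(\frac{\kappa\,E\lambda_1(N)^2}{\tau^2\,p(b)}\,e^{-\tau^2(b-x_0)^2/(2\kappa)}\right)^{1/2}.\tag{7}$$
The last term tends to zero as $b\to\infty$. Fix $b$, depending only on $f,\kappa,\delta$, that makes it at most $\eta/2$.

Eqn. 6 now gives $E[\operatorname{Cov}(X,Y\mid W)\mid\mathcal E]\ge\delta/2$. Theorem 4.1 gives $\operatorname{Var}(Y\mid W)\le\kappa$. By Eqn. 1 and Jensen's inequality,
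$$L(\psi)\ge p(b)\,\delta^2/(4\kappa).$$

For Laplace noise we may rescale so that $f(x)=e^{-|x|}/2$. Then $\sigma^2=2$, $x_0=0$ and $E\lambda_1(N)^2=2$. Put $T=\kappa k^2/\tau^2=8\kappa^3k^3/\delta$ and $b=4T/k$. Then
$$\log\frac1{p(b)}=(k+1)\log2+4T+\sqrt{2kT}\le6T,\qquad\frac{\tau^2b^2}{2\kappa}=8T.$$
Since $\kappa/\tau^2\le T$ and $\eta\ge2/T$, the last term of Eqn. 7 is at most $\sqrt{2T}e^{-T}\le1/T\le\eta/2$. Finally, $T\le64\kappa^{21}/\delta^7$ and $\log(4\kappa/\delta^2)\le4\kappa^{21}/\delta^7$ give the stated $\gamma$. ∎

### A.5 Counter-examples

Write $\operatorname{mmse}(U\mid T)=E\operatorname{Var}(U\mid T)$, so that $L=\operatorname{mmse}(X\mid W)-\operatorname{mmse}(X\mid Y,W)$. We use the standard fact that adding a fixed independent non-singular Gaussian turns weak convergence into convergence in total variation.

**Lemma A.3.** *If $(U_n,T_n)\to(U,T)$ in total variation and $\sup_nEU_n^4<\infty$, then $\operatorname{mmse}(U_n\mid T_n)\to\operatorname{mmse}(U\mid T)$.*

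*Proof.* The square root of the mmse is $1$-Lipschitz in $U\in L^2$. Truncating at level $b$ therefore changes it by $O(1/b)$, uniformly in $n$. After truncation, the mmse is an infimum of expectations of losses bounded by $4b^2$, so it is continuous in total variation. ∎

**Proof of Example 5.3.** Let $Z\in\mathbb R^3$ have precision $K=\epsilon I+\epsilon^{-1}\mathbf 1\mathbf 1^\top$. The inverse of each principal submatrix has non-positive off-diagonal entries. So $\operatorname{Cov}(Z_1,Z_2\mid Z_S)\le0$ for all $S$.

Take $t=(1,2,3)$, and at first let the $N_m$ be uniform signs. Another choice of signs explains $W$ by a vector $Z+u$. Its posterior odds against the true signs are $\exp(-u^\top KZ-u^\top Ku/2)$, where $u^\top KZ$ has variance $u^\top Ku$. As $\epsilon\to0$, these odds tend in probability to $1$ if $\mathbf 1^\top u=0$ and to $0$ otherwise.

The only two vectors $(\pm1,\pm2,\pm3)$ with the same sum are $\pm(1,2,-3)$. Together they have probability $1/4$. Hence
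$$E\operatorname{Cov}(Z_1,Z_2\mid W)=E\operatorname{Cov}(N_1,2N_2\mid W)\to\tfrac14\cdot2=\tfrac12.$$

Fix $\epsilon$ so that this expectation is positive. Now add to each sign an independent Laplace variable of scale $\rho$. As $\rho\to0$, the added noise vanishes in $L^2$, and the joint law of the signs and $W$ converges in total variation. By Lemma A.3 and polarization, $\delta:=E\operatorname{Cov}(Z_1,Z_2\mid W)$ is still positive for some $\rho>0$. This defines $f$.

Take $n$ independent copies $Z^{(i)}$ of this block, noised in the same way, and set
$$X=n^{-1/2}\sum_iZ^{(i)}_1+\xi_X,\qquad Y=n^{-1/2}\sum_iZ^{(i)}_2+\xi_Y.$$
Here $(\xi_X,\xi_Y)$ is Gaussian and independent of everything else, with variances $2\delta$ and covariance $-\delta$. Then $c(S)\le-\delta$ for every $S$. The linear map $(Z,\xi)\mapsto(Z,X,Y)$ and its inverse have norm at most $2$, so one $\kappa$ works for all $n$.

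Given $W$, the blocks are independent. By the strong law, the averages of their conditional covariances and conditional fourth moments converge almost surely. So, almost surely, Lyapunov's central limit theorem applies to the centred conditional law of $(X,Y)$. The limit is a Gaussian pair with covariance $\delta-\delta=0$, and the summand $\xi$ gives convergence in total variation.

Lemma A.3, applied conditionally, shows that $\operatorname{Var}(E[X\mid Y,W]\mid W)\to0$ almost surely. This quantity is at most $E[X^2\mid W]$, which is bounded in $L^2$. Hence its expectation $L$ tends to $0$. ∎

**Proof of Example 5.4.** We start from the Gaussian-noise counter-example of Amin & Wilson. With independent standard Gaussians $\epsilon_i$, let
$$X=\epsilon_1,\qquad Y=X+\epsilon_2,\qquad U=X+Y+\epsilon_3/\sqrt2.$$
Given $U$ plus independent Gaussian noise of variance $v$, the covariance of $X$ and $Y$ is $1-6/(5.5+v)$.

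Split $U$ into shares $Z_m=U/M+\Lambda(\xi_m-\bar\xi)$, with independent standard Gaussians $\xi_m$ and $\Lambda\ge3$. The full set reveals $U$ and has $c=-1/11$. The empty set has $c=1$. For $0<|S|=j<M$, exchangeability reduces $Z_S$ to its sum. That sum observes $U$ with noise variance $\Lambda^2M(M-j)/j\ge9$, so $c(S)>1/2$.

Set every $t_m$ equal to $t=(2M\operatorname{Var}N)^{-1/2}$. Then $W$ is equivalent to the pair
$$U+t\sum_m(N_m-EN_m),\qquad\big(\xi_m-\bar\xi+t(N_m-\bar N)/\Lambda\big)_m.$$
As $\Lambda\to\infty$, the second component becomes independent of $X$, $Y$ and the first, in total variation. As $M\to\infty$, the first converges jointly with $(X,Y)$, in total variation, to $U$ plus Gaussian noise of variance $1/2$. Given that variable, $X$ and $Y$ are independent. Lemma A.3 gives $\lim_{M\to\infty}\lim_{\Lambda\to\infty}L=0$. ∎

**Proof of Example 5.5.** Let $N=D+\xi$, where $\xi$ is standard Gaussian and $D$ is independent with $P(D=j)\propto e^{-j^2/20}$ on $\mathbb Z$. Poisson summation gives
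$$f(x)\propto e^{-x^2/22}\,\vartheta(x),\qquad\vartheta(x)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/1.1}\cos(2\pi jx/1.1).$$
The function $\vartheta$ is periodic and non-constant, so $f$ is not Gaussian. Also $(\log\vartheta)''\le\vartheta''/\vartheta<10^{-5}<1/11$, so $f$ is log-concave.

Let $(X,Y,Z_1,Z_2)$ have the positive definite covariance matrix
$$\begin{bmatrix}100&-10&20&-10\\-10&100&-30&20\\20&-30&49&-30\\-10&20&-30&19\end{bmatrix}.$$
The four values of $c(S)$ are $-10$, $110/49$, $10/19$ and $-110/31$, so there is no separating set.

Take $t_1=t_2=1$ and write $W=Z'+D$, where $Z'=Z+\xi$ has precision $K'=\frac1{10}\begin{bmatrix}2&3\\3&5\end{bmatrix}$. Regressing on $Z'$ gives
$$X=Z_1'+Z_2'+r_X,\qquad Y=Z_2'+r_Y,$$
where $r_X$, $r_Y$ and $(Z',D)$ are independent. Since $K'+I/10=\frac3{10}\begin{bmatrix}1&1\\1&2\end{bmatrix}$,
$$P(D=d\mid W=w)\propto\exp\Big(-\tfrac3{20}\big[(d_1+d_2)^2+d_2^2\big]+d^\top K'w\Big).$$
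The map $d\mapsto(d_1+d_2,d_2)$ is a bijection of $\mathbb Z^2$, and this expression factorizes in the new coordinates. So $D_1+D_2$ and $D_2$ are independent given $W$. As $X=W_1+W_2-(D_1+D_2)+r_X$ and $Y=W_2-D_2+r_Y$, we conclude that $X\perp\!\!\!\perp Y\mid W$. ∎
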